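\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_F}
\newcommand{\boxn}[1]{\|#1\|_{\square}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Compressed Factorization in Polynomial Time:\\ Near-Optimal Measurements for Arbitrary Data,\\ and a Barrier to Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does compressing a data matrix make it harder to factorize? We observe $PM$, where $P$ has $d$ rows and is chosen without seeing $M\in\R^{n\times m}$, and we seek a rank-$r$ factorization $M\approx WH$ in which the columns of $W$ are $k$-sparse. Sharan, Tai, Bailis and Valiant showed that $O((r+k)\log n)$ rows identify random, noiseless factors, but their theorem supplies no efficient algorithm. We give a binary $P$ and a polynomial-time decoder that turn the measurements of an arbitrary matrix into a surrogate for it. Up to a common shift and a small additive error, the surrogate assigns the correct loss to every sparse factorization of bounded overlap, a class that includes all well-conditioned nonnegative $W$. Approximation algorithms for uncompressed data therefore carry over with the same ratio, plus an additive error. At fixed accuracy we use $O((r+rk/s)\log n)$ rows for data of stable rank $s$. This is optimal up to the logarithm, and equals $O((r+k)\log n)$ when $s=\Omega(r)$. Exact recovery behaves differently. Although $r+k$ rows determine a noiseless matrix, we show under the planted sparse vector conjecture that polynomial-time recovery of nonnegative factors needs $(rk)^{4/7-o(1)}$ rows, however $P$ is designed.
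\end{abstract}

\section{Introduction}

We study data that is available only through linear measurements. Each of $m$ samples in $\R^n$ is multiplied by the same matrix $P\in\R^{d\times n}$, so that we hold $PM$ in place of the data matrix $M\in\R^{n\times m}$. We would like a factorization $M\approx WH$, with $W\in\R^{n\times r}$ and $H\in\R^{r\times m}$, in which each column of $W$ has at most $k$ non-zero entries. Sparse PCA, sparse nonnegative matrix factorization (NMF) and CP tensor decomposition with a sparse mode all have this form. In gene expression analysis, for instance, a column of $W$ describes a small group of genes that act together, and $d$ is the number of pooled assays per tissue sample.

A sample that mixes all $r$ factors can have $rk$ non-zero entries. Reconstructing the samples by compressive sensing \cite{donoho,candes} therefore takes on the order of $rk$ measurements each. Sharan, Tai, Bailis and Valiant \cite{sharan} found that the product can be replaced by a sum. If $M=WH$ exactly and $W$ is random, then for a sparse binary $P$ with $O((r+k)\log n)$ rows, $(PW)H$ is the sparsest factorization of $PM$. Given that factorization, $W$ follows by sparse recovery.

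Their result concerns uniqueness. It does not say how to find the factorization, and it does not cover noise or arbitrary factors. Nor can one simply borrow the guarantee of an algorithm for uncompressed data, since $P$ destroys the structure that such algorithms use. Even if the columns of $W$ have disjoint supports, a typical row of $PW$ at this value of $d$ mixes on the order of $\min\{r,k\}$ factors. This leads to our question: \emph{with about $r+k$ measurements per sample, can compressed data be factorized as well, and as efficiently, as the original data?}\\

\noindent\textbf{Contributions.\hspace{0.5em}} We show that for a broad class of problems the answer is yes at any fixed accuracy, and that under a standard conjecture it is no for exact recovery.

Two quantities enter the positive result. The \emph{stable rank} of $M$ is $\sr(M)=\fro{M}^2/\|M\|^2$. The \emph{overlap} of a factorization, defined in Section~\ref{sec:setup}, measures how much the factors mix within a row. It equals $1$ for disjoint supports, and for nonnegative $W$ it is at most the condition number of $W$.\\

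\noindent\textbf{Theorem~\ref{thm:main} (informal).} \emph{Fix an accuracy and a bound on the overlap. There is a random binary $P$ with $O((r+rk/s)\log n)$ rows such that, for any $M$ of stable rank at least $s$, a matrix $\hat M$ with the following property can be computed from $PM$ in polynomial time. Simultaneously over all sparse factorizations of bounded overlap, the losses $\fro{M-WH}^2$ and $\fro{\hat M-WH}^2$ differ by a common shift, up to a small fraction of $\fro{M}^2$.}\\

The matrix $M$ need not be random, sparse or of low rank, and its factorization need not be unique. The decoder is efficient even when the factorization problem is NP-hard, because it never solves that problem. It returns an ordinary uncompressed instance, on which any solver can be run (Corollary~\ref{cor:transfer}). Both terms of $r+rk/s$ are necessary (Proposition~\ref{prop:lower}). For noiseless data with a well-conditioned nonnegative $W$, we can raise the stable rank to $\Omega(r)$ after the measurements are taken, whatever the full-rank matrix $H$ may be (Corollary~\ref{cor:whiten}).

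The number of rows in Theorem~\ref{thm:main} is polynomial in the inverse accuracy. On noiseless data one might hope to remove this dependence, as in classical compressive sensing, because $r+k$ generic rows then determine $M$. Our second result says that this is computationally out of reach.\\

\noindent\textbf{Theorem~\ref{thm:hard} (informal).} \emph{Assume the planted sparse vector conjecture. For every measurement design, recovering a noiseless sparse NMF in polynomial time, exactly or to a fixed inverse-polynomial accuracy, takes $(rk)^{4/7-o(1)}$ rows. This holds even at overlap at most $2$ and stable rank $\Omega(r)$.}\\

When $r=k$, then, $2k$ measurements per sample contain all the information, $O(k\log n)$ suffice for efficient approximation, and efficient exact recovery needs $k^{8/7-o(1)}$. The last statement is about the worst case. For the random factors of \cite{sharan} with $n\ge16rk$ and $k\gg\log r$, we give a simple design that recovers $W$ and $H$ exactly and efficiently from $O((r+k)\log n)$ rows (Proposition~\ref{prop:exact}).

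\section{Related Work}

The closest work on our problem, after \cite{sharan}, is that of Chaudhry and Rebrova \cite{chaudhry}, who compare the optima of compressed and uncompressed NMF objectives; see also \cite{tepper}. Their strongest guarantees use two-sided or data-adapted sketches. Their bound for a one-sided oblivious sketch contains the energy of $M$ outside the row space of $P$, which is nearly all of it when $d\ll n$. Projection-cost-preserving sketches \cite{cohen} preserve the loss as a function of the factor on the uncompressed side, here $H$, with the other factor unconstrained. Our constraints are on the compressed side. One could also apply dictionary learning to $PM$, but the method of \cite{spielman} needs a sparse factor of density $O(1/\sqrt r)$, which for $PW$ means $d\gtrsim k\sqrt r$.

For matrices that are both sparse and of low rank, combining the usual convex penalties gives no better order of measurements than using one of them \cite{oymak}. Nested designs avoid this obstacle for row-sparse matrices \cite{bahmani}, but applied here they would compress the columns only to dimension about $rk\log n$. Theorem~\ref{thm:hard} exhibits a gap that no design removes. Blind compressed sensing \cite{gleichman} also involves an unknown dictionary. There each sparsely represented signal is measured separately. In our problem those signals are the rows of $M$, and $P$ adds them together.

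Technically, we owe most to Bhaskara and Tai \cite{bhaskara}. They learn an enlarged dictionary from uncompressed data without incoherence assumptions, and show that one of the current residuals is always a useful new atom. Lemma~\ref{lem:progress} adapts that observation to a setting where the residuals cannot be inspected. We combine it with an energy increment argument in the style of the weak regularity lemma \cite{frieze}. Subsampling at geometric rates is a standard sketching device \cite{indyk}, and approximate rows are drawn from linear sketches in \cite{mahabadi}. Our final step, which denoises a back-projection, is in the spirit of \cite{plan}.

The planted sparse vector problem is studied in \cite{demanet,hopkins,mao}. Our reduction from it uses the familiar principle that pseudorandom data cannot be compressed efficiently; see \cite{trevisan}.

\section{Compressed Factorization Through a Surrogate}\label{sec:setup}

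This section defines the factorizations we consider, the measurement matrix and the decoder.\\

\noindent\textbf{Notation.}\hspace{0.25em} We write $\|\cdot\|$ for the Euclidean and operator norms, $\kappa(\cdot)$ for the condition number, and $x_+=\max\{x,0\}$. The rows of $M$ are $a_1,\dots,a_n\in\R^m$, the rows of $H$ are $h_j$, and the columns of $W$ are $W_j$. Euclidean projection onto a closed convex set $K$ is denoted by $\Pi_K$. We assume $n\ge2$ and $r,k\le n$.\\

\noindent\textbf{Sparse Factorizations and Overlap.}\hspace{0.25em} An \emph{$(r,k)$-factorization} is a pair $(W,H)$ of inner dimension at most $r$ in which every column of $W$ has at most $k$ non-zero entries.

\begin{definition}
Let
\[
\Gamma(W,H)=\Big(\sum_{i}\Big(\sum_{j}|W_{ij}|\,\|h_j\|\Big)^2\Big)^{1/2}.
\]
The pair $(W,H)$ has \emph{overlap at most $\omega$} if $\Gamma(W,H)\le\omega\fro{WH}$.
\end{definition}

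Three cases are worth recording.
\begin{enumerate}
\item If the columns of $W$ have disjoint supports, the overlap is $1$. This covers orthogonal NMF, clustering of features, and sparse PCA with disjoint components.
\item If $W\ge0$ has full column rank, the overlap is at most $\kappa(W)$ for every $H$. Indeed, $\Gamma$ is then the norm of $W$ applied to the vector $(\|h_j\|)_j$, so $\Gamma\le\|W\|\fro H\le\kappa(W)\fro{WH}$.
\item If $W,H\ge0$ and each row of $W$ has at most $t$ non-zero entries, the overlap is at most $\sqrt t$, regardless of conditioning. Here $\Gamma^2\le t\sum_{i,j}W_{ij}^2\|h_j\|^2\le t\fro{WH}^2$.
\end{enumerate}

\noindent\textbf{Measurement Matrices.}\hspace{0.25em} Given an accuracy $\eps\in(0,1)$ and a bound $s\ge1$ on the stable rank, put $\gamma=\eps/4$, $\eta=\gamma^2/64$, and
\[
L=\Big\lceil\log_2\frac{16rk}{\eta^2\gamma^2}\Big\rceil,\qquad
T=\Big\lceil\frac{2^{27}rL}{\gamma^8}\Big\rceil,\qquad
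D=\Big\lceil\frac{2^{13}rk\ln(200nT)}{s\gamma^8}\Big\rceil .
\]
We have not optimized the constants. The design has three independent parts.
\begin{itemize}
\item A matrix $S_0\in\R^{400\times n}$ of independent uniform $\pm1/20$ entries.
\item Independent \emph{probes} $\xi_1,\dots,\xi_T\in\{0,\pm1\}^n$. To draw a probe, choose a level $\ell$ uniformly from $\{1,\dots,L\}$, select each coordinate independently with probability $2^{-\ell}$, and give the selected coordinates independent uniform signs.
\item A matrix $S\in\R^{D\times n}$ of independent uniform $\pm1/\sqrt D$ entries.
\end{itemize}
Up to a known scale, each of these rows is the difference of two binary rows. Stacking the binary rows gives $P\in\{0,1\}^{d\times n}$ with $d=2(400+T+D)$.\\

\noindent\textbf{Decoding.}\hspace{0.25em} Algorithm~\ref{alg} builds a dictionary $v_1,v_2,\dots$ from the probes, and then uses it to denoise each row of $S^\top SM$. The map $y\mapsto y-\Pi_K(y)$ in the last step is the Lasso fit of $y$ in this dictionary, and $\Pi_K(y)$ is the residual of the fit.

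\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{The measurement matrix $P$ and the measurements $PM$}
Set $\lambda\gets\gamma^2\fro{S_0M}/(32\sqrt{rk})$ and $K_0\gets\R^m$\;
\For{$1\le t\le T$}{
Set $x_t\gets M^\top\xi_t$\;
Set $v_t\gets\Pi_{K_{t-1}}(x_t)/\|x_t\|$, or $v_t\gets0$ if $x_t=0$\;
Round $v_t$ to a point of the unit ball within distance $\eta$\;
Set $K_t\gets K_{t-1}\cap\{z:|\ip{z}{v_t}|\le\lambda\}$\;
}
Draw $t^*$ uniformly from $\{0,\dots,T-1\}$ and set $K\gets K_{t^*}$\;
\For{$1\le i\le n$}{
Let $y_i$ be row $i$ of $S^\top(SM)$, and set $\hat a_i\gets y_i-\Pi_K(y_i)$\;
}
\KwOut{The matrix $\hat M$ with rows $\hat a_i$}
\caption{Surrogate for a Compressed Matrix}\label{alg}
\end{algorithm}

The work consists of $T+n$ convex quadratic programs with at most $2T$ constraints each. The rounding keeps the $v_t$ at logarithmic precision, and the analysis also allows $\lambda$ to be rounded up by a factor of at most $3/2$. The algorithm therefore runs in polynomial time on rational input \cite{kozlov}.

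\section{Theoretical Guarantees}

We first state the guarantee for Algorithm~\ref{alg} and its consequences, and then turn to exact recovery. Complete proofs are in the Appendix.

\subsection{Approximate Factorization}

\begin{thm}\label{thm:main}
Let $\eps\in(0,1)$ and $s\ge1$. The binary matrix $P$ of Section~\ref{sec:setup} has
\[
d=O\big((r+rk/s)\,\eps^{-8}\log(n/\eps)\big)
\]
rows. For every non-zero $M\in\R^{n\times m}$ with $\sr(M)\ge s$, the following holds for the output $\hat M$ of Algorithm~\ref{alg} with probability at least $0.9$. The number $\Delta=\fro M^2-\fro{\hat M}^2$ satisfies $\Delta\ge\fro{M-\hat M}^2$, and for all $(r,k)$-factorizations $(W,H)$ simultaneously,
\begin{equation}\label{eq:main}
\Big|\,\fro{M-WH}^2-\fro{\hat M-WH}^2-\Delta\,\Big|\le\eps\,\fro M\,\Gamma(W,H).
\end{equation}
\end{thm}

In particular, if $M=WH$ with overlap at most $\omega$, then $\fro{M-\hat M}^2\le\eps\omega\fro M^2$. At stable rank $\Omega(r)$, samples with $rk$ non-zero entries are thus approximated from $O((r+k)\log n)$ measurements each.\\

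\noindent\emph{Proof sketch.} Call a dictionary regular if the Lasso residuals of the rows of $M$ have small correlation with every sparse factorization. We cannot compute these residuals, and we do not test regularity. However, if the dictionary is irregular, then some residuals fall into $r$ groups, each aligned with one direction, and members of a group are correlated with one another. With probability roughly proportional to $\|a_i\|^2$, a probe returns a close approximation of $\pm a_i$. Projection is non-expansive, so we also obtain an approximation of the residual of $a_i$. Adding it to the dictionary raises a bounded potential by about $1/(rL)$ in expectation. Hence the dictionary is regular at most of the $O(rL)$ steps.

It remains to compute the Lasso fits. A row of $S^\top SM$ may be a very poor estimate of $a_i$ in Euclidean norm. The fit, however, depends only on inner products with the atoms, and these have error about $\|M\|/\sqrt D$. This is far below $\lambda$ once $D\gg rk/s$. \hfill$\blacksquare$\\

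The next statement transfers algorithms to compressed data. Let $\mathcal C$ be any non-empty class of $(r,k)$-factorizations of overlap at most $\omega$ that is closed under multiplying $W$ by a nonnegative scalar. Write $\OPT(X)=\inf_{(W,H)\in\mathcal C}\fro{X-WH}^2$.

\begin{cor}\label{cor:transfer}
On the event of Theorem~\ref{thm:main},
\begin{equation}\label{eq:oracle}
\fro{M-\hat M}^2+\OPT(\hat M)\le\OPT(M)+\eps\omega\fro M^2 .
\end{equation}
Moreover, suppose $(W',H')\in\mathcal C$ satisfies $\fro{\hat M-W'H'}^2\le\alpha\,\OPT(\hat M)$ for some $\alpha\ge1$. After $W'$ is rescaled by the nonnegative scalar that best fits $\hat M$,
\[
\fro{M-W'H'}^2\le\alpha\,\OPT(M)+(\alpha+1)\eps\omega\fro M^2 .
\]
\end{cor}

The class $\mathcal C$ may be chosen after decoding, and it may constrain $H$ in any way. Requiring $h_j=\mathrm{vec}(B_j\otimes C_j)$ gives CP decomposition of a tensor compressed along its first mode. Solvers whose output lies outside $\mathcal C$ can still be analyzed through \eqref{eq:oracle} and the triangle inequality.

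Nonnegative data often has one dominant singular value, and hence small stable rank. But $PM$ determines $P(MB)$ for any matrix $B$, and right multiplication leaves $W$ unchanged. We may therefore center or whiten the data after it has been measured.

\begin{cor}\label{cor:whiten}
Let $M=WH$, where $W\ge0$ has $r$ columns, each $k$-sparse, $\kappa(W)\le\kappa$, and $H$ is any matrix of full row rank. There is a binary design with $(r+k)\log n\cdot\mathrm{poly}(\kappa/\eps)$ rows from which one computes in polynomial time, with probability at least $0.8$, a subspace $\hat U$ of dimension at most $r$ such that $\fro{W-\Pi_{\hat U}W}\le\eps\fro W$.
\end{cor}

The dependence on $r$, $k$ and $s$ in Theorem~\ref{thm:main} cannot be improved beyond the logarithm, even with unlimited computation.

\begin{prop}\label{prop:lower}
Let $s\le r$ be a positive integer, $n\ge rk$ and $m\ge r$. Suppose a random $P\in\R^{d\times n}$ and a decoder achieve $\fro{M-\hat M}\le\frac12\fro M$ with probability at least $2/3$, for each $M$ that has $\sr(M)\ge s$ and an exact $(r,k)$-factorization of overlap $1$. Then $d=\Omega(r+rk/s)$.
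\end{prop}

\subsection{Exact Recovery}

Now suppose that $M=WH$ is an $(r,k)$-factorization and that $H$ has full row rank, as in \cite{sharan}. Then a Gaussian $P$ with $r+k$ rows determines $M$ almost surely. To see this, let $U$ be the column space of $M$, which is spanned by the columns of $W$. Almost surely, $P$ is injective on $U+\R^J$ for every set $J$ of $k$ coordinates. The $k$-sparse vectors $w$ with $Pw\in PU$ are then exactly the $k$-sparse vectors of $U$. Enumerating supports yields $U$, and injectivity on $U$ yields $M$.

Our lower bound for efficient decoders rests on the following problem. One must distinguish an $N\times R$ matrix $Y$ of independent standard Gaussians from $Y=[v,\,G]\,O$. Here $G$ is an $N\times(R-1)$ standard Gaussian matrix, $O$ is a uniformly random orthogonal matrix, and each entry of $v$ is $0$ with probability $1-\rho$ and is $\mathcal N(0,1/\rho)$ otherwise, all independently. In this subsection, algorithms use exact real arithmetic and comparisons.

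\begin{conj}[Planted sparse vector]\label{conj}
Fix $\delta>0$. If $N\to\infty$, $R\le N/2$ and $\rho R\ge N^{1/2+\delta}$, then no randomized polynomial-time test distinguishes the two distributions with error probability tending to zero.
\end{conj}

Mao and Wein \cite{mao} identified this threshold. They show that a spectral method succeeds when $\rho R\ll\sqrt N$ and $R\ll N$, and that low-degree methods fail when $\rho R\gg\sqrt N$. As they explain, the known lattice algorithms need a discrete planted vector and do not apply here.

\begin{thm}\label{thm:hard}
Assume Conjecture~\ref{conj} and fix $\delta>0$. Let $n=rk\to\infty$ with $\max\{r,k\}\le(rk)^{4/7-\delta}$. Let $\mathcal M$ be the set of matrices $M$ with $n$ rows and $\sr(M)\ge r/3$ that have an exact nonnegative $(r,k)$-factorization of overlap at most $2$ with $H$ invertible. Then there is no efficiently samplable distribution over $P\in\R^{d\times n}$ with
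\[
d\le(rk)^{4/7-\delta}
\]
for which a polynomial-time decoder, given $P$ and $PM$, achieves $\fro{M-\hat M}\le n^{-9}\fro M$ with probability at least $2/3$ for each $M\in\mathcal M$.
\end{thm}

Recovering the factors would recover $M$, so the bound applies to that task as well. The restriction on $\max\{r,k\}$ only excludes the range in which the bound is smaller than $r+k$.\\

\noindent\emph{Proof sketch.} Write $Y=[A,\,y]$. In the planted case $y$ is a combination of the columns of $A$ plus a sparse vector. We cut the columns of $A$ into $k$-sparse pieces, and add indicator vectors of small cells so that everything can be made nonnegative. Together with a shifted copy of $y$, these vectors form a matrix in $\mathcal M$, which we can write down without knowing its factors. The decoder must then reconstruct $y$ from $A$ and fewer than $N$ linear measurements. In the null case this is impossible, whatever $P$ is. \hfill$\blacksquare$\\

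Exact recovery at the rate of \cite{sharan} becomes possible when the factors have many rows to themselves. Call a row \emph{private} to column $j$ if its only non-zero entry in $W$ lies in that column.

\begin{prop}\label{prop:exact}
Let $M=WH$ be an $(r,k)$-factorization with $k\ge4$ and $H$ of full row rank. Suppose that the support of $W$ is fixed, that each column has at least $k/2$ private rows, and that the non-zero entries are independent with continuous distributions. There is a binary design with $O((r+k)\log n)$ rows from which $W$ and $H$ are recovered exactly, up to permutation and scaling, in polynomial time and with probability at least $0.9$. Independent uniformly random supports of size $k$ meet the condition with probability at least $1-r2^{-k}$ when $n\ge16rk$.
\end{prop}

\section{Discussion and Conclusion}

We have shown that a one-sided random projection can preserve the loss of every low-overlap sparse factorization, in a form that can be decoded efficiently. At fixed accuracy, efficiency costs at most a logarithmic factor in measurements. For exact recovery it costs a polynomial factor under Conjecture~\ref{conj}. This contrasts with sparse vectors, for which efficient exact recovery is possible at nearly the information-theoretic rate.

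Several gaps remain. The error in Theorem~\ref{thm:main} is additive, and its constants and its power of $1/\eps$ are too large to guide practice. Our designs mix rows of different densities, so the positive results do not apply to the fixed-degree matrices of \cite{sharan}. We do not know whether the overlap condition is needed at fixed accuracy. Finally, the number of rows needed for efficient exact recovery lies between the bound of Theorem~\ref{thm:hard} and the $O(rk\log n)$ of column-by-column recovery. Determining its exponent is open.

\appendix

\section{Proof of Theorem~\ref{thm:main}: Preserving the Loss}

Normalize $\fro M=1$ and put $\pi_i=\|a_i\|^2$. Thus $\sum_i\pi_i=1$ and $\|M\|^2\le1/s$.

Every set $K_t$ is closed, convex and symmetric about the origin. For such a set $K$, the map $\Pi_K$ is odd and non-expansive, so $\|\Pi_K(a)\|\le\|a\|$. It also satisfies
\begin{equation}\label{eq:vi}
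\ip{w}{a-\Pi_K(a)}\le\ip{\Pi_K(a)}{a-\Pi_K(a)}\qquad\text{for all }w\in K.
\end{equation}

For a matrix $Z$ with rows $z_i$, define
\[
\boxn Z=\max\Big(\sum_{j=1}^r\sum_{i\in I_j}\ip{z_i}{g_j}^2\Big)^{1/2}.
\]
The maximum is over unit vectors $g_1,\dots,g_r$ and disjoint sets $I_1,\dots,I_r$ of rows with total size at most $rk$. As a maximum of seminorms, $\boxn\cdot$ obeys the triangle inequality. Clearly $\boxn Z\le\fro Z$.

\begin{lem}\label{lem:box}
Every $(r,k)$-factorization satisfies $|\ip{Z}{WH}|\le\boxn Z\,\Gamma(W,H)$.
\end{lem}
\begin{proof}
Write $h_j=\|h_j\|g_j$ with $g_j$ a unit vector. Row $i$ contributes at most $\big(\sum_j|W_{ij}|\|h_j\|\big)\max_j|\ip{z_i}{g_j}|$. Assign each of the at most $rk$ non-zero rows of $W$ to an index $j$ that attains its maximum, and apply Cauchy--Schwarz.
\end{proof}

We next show that a probe acts as a noisy sample of a row. Call row $i$ \emph{heavy} if $\pi_i\ge\gamma^2/(4rk)$.

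\begin{lem}\label{lem:probe}
Let $\xi$ be a probe and $x=M^\top\xi$. There are pairwise disjoint events $E_i$, one for each heavy row, such that $\Prob(E_i)\ge\eta^2\pi_i/(16L)$, and such that on $E_i$ we have $\xi(i)\ne0$ and $\|x-\xi(i)a_i\|\le\eta\|a_i\|$.
\end{lem}
\begin{proof}
By the choice of $L$, there is a level $\ell\in\{1,\dots,L\}$ for which $p=2^{-\ell}$ lies in $(\eta^2\pi_i/4,\ \eta^2\pi_i/2]$. Let $E_i$ be the event that this level is chosen, that $i$ is selected, that $\|x-\xi(i)a_i\|\le\eta\|a_i\|$, and that no other row of norm at least $\|a_i\|$ is selected. On $E_i$, row $i$ is the unique longest selected row, so the events are disjoint.

The first two requirements hold with probability $p/L$. Given them, the independent signs yield $\E\|x-\xi(i)a_i\|^2\le p\le\eta^2\pi_i/2$. By Markov's inequality, the third requirement fails with probability at most $1/2$. At most $1/\pi_i$ rows have norm at least $\|a_i\|$, so the fourth fails with probability at most $p/\pi_i\le1/4$. Hence $\Prob(E_i)\ge p/(4L)$.
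\end{proof}

Let $Z_K$ be the matrix with rows $\Pi_K(a_i)$, and define the potential
\[
\Phi(K)=\sum_i\|a_i-\Pi_K(a_i)\|^2\in[0,1].
\]
It can only increase when $K$ shrinks. The following lemma is the core of the proof.

\begin{lem}\label{lem:progress}
Suppose $\lambda\le\gamma^2/(16\sqrt{rk})$. Fix $K=K_{t-1}$ with $\boxn{Z_K}>\gamma$. Then, over the choice of $\xi_t$,
\[
\E\big[\Phi(K_t)-\Phi(K)\big]\ge\frac{\gamma^8}{2^{22}rL}.
\]
\end{lem}
\begin{proof}
Write $z_i=\Pi_K(a_i)$, $z_i'=\Pi_{K_t}(a_i)$, $x=x_t$ and $v=v_t$.

\emph{Gain from an atom.} Since $z_i'\in K$, \eqref{eq:vi} gives $\|a_i-z_i'\|^2\ge\|a_i-z_i\|^2+\|z_i-z_i'\|^2$. Since $\|v\|\le1$ and $|\ip{z_i'}{v}|\le\lambda$, we have $\|z_i-z_i'\|\ge|\ip{z_i}{v}|-\lambda$. Therefore
\begin{equation}\label{eq:gain}
\Phi(K_t)-\Phi(K)\ge\sum_i\big(|\ip{z_i}{v}|-\lambda\big)_+^2 .
\end{equation}

\emph{Pruning the witness.} Choose sets $I_j$ and vectors $g_j$ that attain $\boxn{Z_K}$. Delete from these sets all rows that are not heavy. As $\|z_i\|^2\le\pi_i$, this lowers the sum of squares by at most $\gamma^2/4$. For the resulting sets, let
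\[
b_j=\sum_{i\in I_j}\ip{z_i}{g_j}^2,\qquad\mu_j=\sum_{i\in I_j}\pi_i .
\]
Call $j$ \emph{good} if
\begin{equation}\label{eq:good}
\mu_j\le4b_j/\gamma^2\qquad\text{and}\qquad|I_j|\le4rk\,b_j/\gamma^2 .
\end{equation}
We have $\sum_j\mu_j\le1$ and $\sum_j|I_j|\le rk$. For each of the two conditions, the indices that violate it therefore contribute at most $\gamma^2/4$ to $\sum_jb_j$. It follows that $\sum_{j\text{ good}}b_j\ge\gamma^2/4$, and so
\begin{equation}\label{eq:bsq}
\sum_{j\text{ good}}b_j^2\ge\frac{\gamma^4}{16r}.
\end{equation}

\emph{The atom produced by a probe.} Let $j$ be good and $l\in I_j$. Suppose the event $E_l$ of Lemma~\ref{lem:probe} occurs, and let $\sigma=\xi_t(l)$. Then $\|\Pi_K(x)-\sigma z_l\|\le\eta\|a_l\|$. Also
\[
\Big\|\frac{\Pi_K(x)}{\|x\|}-\frac{\Pi_K(x)}{\|a_l\|}\Big\|\le\frac{\big|\|a_l\|-\|x\|\big|}{\|a_l\|}\le\eta .
\]
Allowing for the rounding, $v$ is within $3\eta$ of $\sigma z_l/\|a_l\|$. By \eqref{eq:gain}, the potential grows on $E_l$ by at least
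\[
G_l=\sum_{i\in I_j}\Big(\frac{|\ip{z_i}{z_l}|}{\|a_l\|}-3\eta\|a_i\|-\lambda\Big)_+^2 .
\]

\emph{Averaging within a group.} For $u,c\ge0$ we have $(u-c)_+^2\ge u^2/2-c^2$. Also $(3\eta\|a_i\|+\lambda)^2\le18\eta^2\pi_i+2\lambda^2$. Hence
\[
\sum_{l\in I_j}\pi_lG_l\ge\frac12\sum_{i,l\in I_j}\ip{z_i}{z_l}^2-18\eta^2\mu_j^2-2\lambda^2\mu_j|I_j| .
\]
The double sum equals $\fro{C}^2$ for $C=\sum_{i\in I_j}z_iz_i^\top$, and $\fro C\ge g_j^\top Cg_j=b_j$. By \eqref{eq:good}, the two subtracted terms are at most $288\eta^2b_j^2/\gamma^4$ and $32\lambda^2rk\,b_j^2/\gamma^4$. Each of these is at most $b_j^2/8$, so $\sum_{l\in I_j}\pi_lG_l\ge b_j^2/4$.

The events $E_l$ are disjoint and the potential never decreases. By Lemma~\ref{lem:probe} and \eqref{eq:bsq}, the expected gain is at least
\[
\frac{\eta^2}{16L}\sum_{j\text{ good}}\frac{b_j^2}{4}\ge\frac{\eta^2\gamma^4}{2^{10}rL}=\frac{\gamma^8}{2^{22}rL}.\qedhere
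\]
\end{proof}

The last lemma says that the fit is insensitive to noise that has small inner products with the atoms, however long the noise vector is.

\begin{lem}\label{lem:stable}
Let $K$ be closed, convex and symmetric, and let $\nu\in\gamma^2K$. Put $u=a-\Pi_K(a)$ and $\hat a=(a+\nu)-\Pi_K(a+\nu)$. Then $\|\hat a-u\|\le\gamma\|a\|$ and $\ip{a-\hat a}{\hat a}\ge0$.
\end{lem}
\begin{proof}
Let $z=\Pi_K(a)$ and $p=\Pi_K(a+\nu)$. Applying \eqref{eq:vi} with $w=\pm\nu/\gamma^2$ gives
\[
|\ip\nu u|\le\gamma^2\ip zu,\qquad|\ip\nu{\hat a}|\le\gamma^2\ip p{\hat a}.
\]
Since $a-\hat a=p-\nu$, we get $\ip{a-\hat a}{\hat a}\ge(1-\gamma^2)\ip p{\hat a}\ge0$. This is the second claim.

Every vector $w$ satisfies $\ip{a-w}{w}\le\|a\|^2/4$. Taking $w=u$ and $w=\hat a$ gives $\ip zu\le\|a\|^2/4$ and $\ip p{\hat a}\le\|a\|^2/2$. Two further uses of \eqref{eq:vi} give $\ip{p-z}{\hat a}\ge0$ and $\ip{z-p}{u}\ge0$. Since $\hat a-u=\nu-(p-z)$, we conclude that
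\[
\|\hat a-u\|^2\le\ip{\nu}{\hat a-u}\le\tfrac34\gamma^2\|a\|^2 .\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:main} by treating the three parts of the design in turn.

\emph{The scale.} For a uniform sign vector $\sigma$, the variable $\|M^\top\sigma\|^2$ has mean $1$ and variance at most $2$. By Chebyshev's inequality, $\fro{S_0M}^2\in[1/4,7/4]$ with probability at least $0.99$. Fix such an $S_0$. Then, even if $\lambda$ is rounded up by a factor of at most $3/2$,
\[
\frac{\gamma^2}{64\sqrt{rk}}\le\lambda\le\frac{\gamma^2}{16\sqrt{rk}} .
\]

\emph{The probes.} Summing Lemma~\ref{lem:progress} over all steps gives
\[
\frac{\gamma^8}{2^{22}rL}\sum_{t=0}^{T-1}\Prob\big(\boxn{Z_{K_t}}>\gamma\big)\le\E\,\Phi(K_T)\le1 .
\]
Hence $K=K_{t^*}$ satisfies $\boxn{Z_K}\le\gamma$, except with probability $1/32$.

\emph{The dense rows.} Let $\nu_i=y_i-a_i$, and write $S_{qi}=\sigma_{qi}/\sqrt D$. The atoms are independent of $S$, and
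\[
\ip{\nu_i}{v_t}=\frac1D\sum_{q=1}^D\sum_{l\ne i}\sigma_{qi}\sigma_{ql}\,(Mv_t)_l .
\]
For fixed $i$, the products $\sigma_{qi}\sigma_{ql}$ are independent uniform signs. The squares of their coefficients sum to at most $\|M\|^2/D\le1/(sD)$. Hoeffding's inequality gives
\[
\Prob\big(|\ip{\nu_i}{v_t}|>\gamma^2\lambda\big)\le2\exp(-sD\gamma^4\lambda^2/2)\le\frac1{100nT}.
\]
So, except with probability $0.01$, every $\nu_i$ lies in $\gamma^2K$.

All three events hold together with probability at least $0.9$. In that case Lemma~\ref{lem:stable} applies to every row and gives $\fro{\hat M-(M-Z_K)}\le\gamma$. Therefore $\boxn{M-\hat M}\le2\gamma$. The lemma also gives $\ip{M-\hat M}{\hat M}\ge0$, which is equivalent to $\Delta\ge\fro{M-\hat M}^2$. Finally,
\[
\fro{M-WH}^2-\fro{\hat M-WH}^2-\Delta=-2\ip{M-\hat M}{WH}.
\]
By Lemma~\ref{lem:box}, the right side has absolute value at most $4\gamma\,\Gamma(W,H)=\eps\,\Gamma(W,H)$. The bound on $d$ follows from the definitions of $T$ and $D$. \qed

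\subsection{Additional Proofs for Approximate Factorization}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
If a member of $\mathcal C$ is optimally scaled for a matrix $X$, then $\fro{WH}\le\fro X$. We may therefore restrict the infimum defining $\OPT(M)$ to pairs with $\Gamma\le\omega\fro M$. Applying \eqref{eq:main} to these pairs gives
\[
\Delta+\OPT(\hat M)\le\OPT(M)+\eps\omega\fro M^2,
\]
which implies \eqref{eq:oracle}. The rescaled pair $(W',H')$ has $\fro{W'H'}\le\fro{\hat M}\le\fro M$. By \eqref{eq:main} and $\Delta\ge0$,
\[
\fro{M-W'H'}^2\le\alpha\big(\OPT(\hat M)+\Delta\big)+\eps\omega\fro M^2 .
\]
Combining the two displays finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:whiten}]
Add to the design an independent normalized sign matrix $S_1$ with $O(r)$ rows, again implemented by binary rows. With probability at least $0.99$ it preserves the norm of every vector in the column space of $W$ within a factor of $2$ \cite[Theorem 5.39]{vershynin}. From $S_1M$, compute $B\in\R^{m\times r}$ such that $S_1MB$ has orthonormal columns.

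The matrix $Q=MB=W(HB)$ has all its singular values in $[1/2,2]$, so $\sr(Q)\ge\max\{1,r/16\}$. Its factorization has overlap at most $\kappa$, and $B$ is independent of $P$. Run Algorithm~\ref{alg} on $PQ=(PM)B$ with this value of $s$ and accuracy $\eps'=\eps^2/(16\kappa^3)$. Theorem~\ref{thm:main} gives $\fro{Q-\hat Q}^2\le\eps'\kappa\fro Q^2\le4\eps'\kappa r$.

Let $\hat U$ be the column space of $\hat Q$. We have $W=Q(HB)^{-1}$, so $\|(HB)^{-1}\|\le2\|W\|$. Since $r\|W\|^2\le\kappa^2\fro W^2$,
\[
\fro{W-\Pi_{\hat U}W}^2\le\fro{(Q-\hat Q)(HB)^{-1}}^2\le16\eps'\kappa r\|W\|^2\le\eps^2\fro W^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We draw $M$ at random and, by averaging, fix $P$ and the decoder's random choices. We use a map $M\mapsto M'$ that preserves the distribution, the norm and the measurements. Whenever $\fro{M-M'}>\fro M$, the decoder fails on at least one of the two matrices.

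First let $M$ be a uniformly random $r\times r$ orthogonal matrix, padded with zeros. It has stable rank $r$, and a factorization in which the columns of $W$ are distinct coordinate vectors. Let $V$ be the part of $\ker P$ supported on the first $r$ coordinates, and let $M'=(I-2\Pi_V)M$. Then $\fro{M-M'}^2=4\dim V\ge4(r-d)$. If $d<3r/4$, the success probability is at most $1/2$.

Next let $q=k\lfloor r/s\rfloor$, and fix $s$ disjoint sets of $q$ coordinates. Let $M$ have $s$ non-zero columns, which are independent uniform unit vectors supported on these sets. Then $\sr(M)=s$, and cutting the columns into pieces of size $k$ gives an $(r,k)$-factorization with disjoint supports. Obtain $M'$ by negating, in each column, the component in the part of $\ker P$ supported on its set. Then $\fro{M-M'}^2=4(s-X)$, where $X\ge0$ and $\E X\le sd/q$. If $d\le q/8$, then $X<3s/4$ with probability at least $5/6$, and the success probability is at most $1/2+1/12<2/3$.

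Hence $d\ge\max\{3r/4,\,q/8\}=\Omega(r+rk/s)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}: Hardness for Every Design}

Suppose that such a design and decoder exist. We construct a test that contradicts Conjecture~\ref{conj}. All estimates are for sufficiently large $rk$.

\emph{Parameters.} Let $N_0=(rk)^{4/7-\delta}$, and put
\[
b=\lceil4N_0/r\rceil,\qquad N=b\lfloor r/2\rfloor,\qquad R=\Big\lfloor\frac{rk}{6N}\Big\rfloor,\qquad\rho=\frac{k}{2bN}.
\]
Since $r,k\le N_0$, both $r$ and $k$ tend to infinity, $b\le5N_0/r$, and $k/b\to\infty$. We also have
\[
d\le N_0<N\le3N_0\le n,\qquad R\le N/6,\qquad\rho<1 .
\]
Finally, $\rho R=\Theta\big((rk)^2/N^3\big)=\Theta\big(N^{1/2}(rk)^{7\delta/2}\big)\ge N^{1/2+\delta}$, so the conjecture applies to $(N,R,\rho)$.

Partition the first $N$ coordinates into $\lfloor r/2\rfloor$ \emph{cells} of size $b$. Group the cells into \emph{blocks} of $\lfloor k/b\rfloor$ cells, the last block possibly being smaller. Each block has at most $k$ coordinates, and there are at most $2N/k+1\le3N/k$ blocks. Vectors in $\R^N$ are padded with zeros to length $n$.

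\emph{The instance.} Write the input as $Y=[A,\,y]$, where $y$ is the last column. Under either distribution, all entries of $Y$ lie in $[-N,N]$ with probability $1-o(1)$. If they do not, the test answers ``null''. Otherwise define the \emph{public vectors} to be
\begin{itemize}
\item the indicator vector of each cell, and
\item for each column $A_j$ and block $\beta$, the restriction $f_{j,\beta}$ of $A_j+N\mathbf 1$ to $\beta$.
\end{itemize}
They are nonnegative and $k$-sparse, and their number is at most $r/2+3N(R-1)/k\le r-1$. Let $\sigma$ be their sum, and let $y'=y+N^3\sigma$. The columns of $M$ are the cell indicators, the vectors $N^{-7}f_{j,\beta}$, and the vector $N^{-7}y'$.

The entries of each $f_{j,\beta}$ are at most $2N$, and those of $y'$ are at most $3N^5$ in absolute value. The columns other than the cell indicators therefore have total Frobenius norm $o(1)$. It follows that
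\[
\fro M^2=N+o(1),\qquad\|M\|^2\le b+o(1),\qquad\sr(M)\ge r/3 .
\]

\emph{The test.} Repeat the following $\lceil\log N\rceil$ times. Draw $P$, run the decoder on $(P,PM)$ up to its time bound, and check whether $\fro{M-\hat M}\le n^{-9}\fro M$. Answer ``planted'' if any repetition passes.

\emph{The planted case.} Here $Yu=v$, where $u=O^\top e_1$ is a uniform unit vector in $\R^R$. We have $\rho N=k/(2b)\to\infty$. Hence, with probability $1-o(1)$, the vector $v$ has at most $k/b$ non-zero entries, $\|v\|_\infty\le N$, and $|u_R|\ge1/N$. Dividing by $u_R$ gives
\[
y=Ax+e,\qquad\|x\|_\infty\le N,\qquad e=v/u_R,\qquad\|e\|_\infty\le N^2 .
\]
Let $J$ be the union of the cells that meet the support of $e$. Then $|J|\le k$, so $w=e+N^2\mathbf 1_J$ is nonnegative and $k$-sparse. We can write
\[
y=w+\sum_{j,\beta}x_jf_{j,\beta}-N\Big(\sum_jx_j\Big)\mathbf 1-N^2\mathbf 1_J .
\]
Both $\mathbf 1$ and $\mathbf 1_J$ are sums of cell indicators. Thus $y-w$ is a combination of the public vectors whose coefficients have absolute value at most $N^2R\le N^3$. Consequently $y'-w$ is a combination with coefficients in $[0,2N^3]$.

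Let the columns of $W$ be the public vectors followed by $w$. We have shown that $M=WH$, where $H$ is nonnegative and upper triangular with positive diagonal. A row of $H$ has norm at most $1+2N^{-4}$ if it belongs to a cell, at most $3N^{-4}$ if it belongs to some $f_{j,\beta}$, and exactly $N^{-7}$ if it belongs to $w$. Each coordinate $i\le N$ lies in one cell and one block, so
\[
\sum_jW_{ij}\|h_j\|\le1+2N^{-4}+R\cdot2N\cdot3N^{-4}+2N^2\cdot N^{-7}=1+o(1).
\]
The overlap is therefore $1+o(1)$, and $M\in\mathcal M$. Each repetition passes independently with probability at least $2/3$, so the test answers ``planted'' with probability $1-o(1)$.

\emph{The null case.} Now $y$ is a standard Gaussian vector independent of $A$. From the last column of $\hat M$, form an estimate $\hat y$ by multiplying by $N^7$ and subtracting $N^3\sigma$. If the repetition passes, then
\[
\|\hat y-y\|\le N^7\cdot n^{-9}\cdot2\sqrt N\le2N^{-3/2}.
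\]
The estimate $\hat y$ is a function of $P$, $A$, $Py$ and the decoder's random choices. Because $d<N$, the kernel of $P$ contains a unit vector $g$ supported on the first $N$ coordinates. Conditionally on the variables just listed, $\ip gy$ is a standard Gaussian and $\ip g{\hat y}$ is fixed. A repetition therefore passes with probability $O(N^{-3/2})$. By a union bound, the test answers ``null'' with probability $1-o(1)$. This contradicts Conjecture~\ref{conj}. \qed

\section{Proof of Proposition~\ref{prop:exact}: Exact Recovery with Private Rows}

Let $P_1$ have $\lceil24r\ln(40r)\rceil$ rows of independent Bernoulli$(1/(2rk))$ entries. Let $P_2$ be a binary matrix with $O(k\log n)$ rows from which $\ell_1$ minimization recovers every $k$-sparse vector; such matrices exist by \cite{berinde}. The design stacks $P_1$ and $P_2$. The decoder lists the lines through the origin that contain two distinct non-zero rows of $P_1M$. We claim that, with probability at least $0.95$, these are exactly the lines spanned by the $h_j$.

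Split the private rows of each column into two groups of size at least $k/6$. A row of $P_1$ selects a given non-zero row of $W$, and no other, with probability at least $1/(4rk)$. It therefore isolates a member of a given group with probability at least $1/(24r)$. With probability at least $0.95$, every one of the at most $2r$ groups has an isolated member. The non-zero entries of $W$ are almost surely distinct, so the line spanned by each $h_j$ is listed.

Conversely, let $p$ and $q$ be rows of $P_1$ such that $p^\top M$ and $q^\top M$ are distinct, non-zero and parallel. Since $H$ has full row rank, the same is true of $p^\top W$ and $q^\top W$. Suppose these vectors are non-zero in two coordinates $j\ne l$. Then
\[
(p^\top W_j)(q^\top W_l)=(p^\top W_l)(q^\top W_j).
\]
A non-zero polynomial in independent continuous variables vanishes with probability zero. Almost surely, then, this equation holds identically in the entries of $W$. That is, $p_iq_{i'}=q_ip_{i'}$ for all $i$ in the support of $W_j$ and $i'$ in the support of $W_l$. Some such pair has $p_i=q_{i'}=1$, which forces $p_{i'}=1$. Using this $i'$, we find that $p$ and $q$ agree on the support of $W_j$. The parallel vectors $p^\top W$ and $q^\top W$ thus agree in a non-zero coordinate and are equal, a contradiction. This proves the claim.

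We now know $H$ up to permutation and scaling of its rows. Multiplying $P_2M$ by a right inverse gives $P_2W$, with the corresponding permutation and scaling, and sparse recovery gives $W$.

For random supports, fix all columns but one. They occupy at most a $1/16$ fraction of the rows. The probability that at least $k/2$ entries of the remaining column fall in occupied rows is at most $2^k\cdot16^{-k/2}=2^{-k}$. A union bound over the columns completes the proof. \qed

\end{document}
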